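# SHARP RATES AND THE LIMITS OF MEMORY FOR FINITE-ENVELOPE METHODS IN EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's finite-envelope algorithm is known to reduce the duality gap of a fully quadratic problem by the factor $1-\frac14(1+\gamma^2)^{-1}$ per iteration, where $\gamma$ measures the coupling between primal and dual variables. The limits of this estimate are determined for the algorithm with exact line searches. The coefficient $\frac14$ can be raised to $1$. Examples with six primal and six dual variables show that $1$ is sharp as $\gamma\to\infty$, over any fixed relative reduction of the gap, even when a window of up to $\sqrt\gamma$ past iterations is retained. The main result concerns unlimited memory. For each large $\gamma$, one degenerate problem of dimension $O(\gamma^2)$ is constructed on which the gap after $\nu$ iterations is at least $\frac23e^{-C\nu/\gamma^2}$ times its initial value, for every $\nu$, with $C$ an absolute constant. This holds for every depth of envelope generation and every choice of polytopes within the convex hulls of the generated points. Depth and memory therefore cannot improve the worst-case order of the rate, even in the tail of the sequence.

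**Keywords.** Extended linear-quadratic programming, finite-envelope methods, lower bounds, rates of convergence, saddle points, double oracle methods.

## 1. INTRODUCTION

In many large problems of extended linear-quadratic programming, the Lagrangian is easy to optimize in either argument when the other is held fixed. Rockafellar [1], extending work with Wets [2], based the class of *finite-envelope methods* on this property. An iteration forms a chain of successive best responses from the current primal and dual points. It then finds a saddle point over polytopes containing that chain, and searches along the line segments leading to it.

For fully quadratic problems, Theorem 5.3 of [1] gives the estimate

$$\varepsilon^{\nu+1}\le\Big(1-\frac{1/4}{1+\gamma^2}\Big)\varepsilon^\nu \tag{1.1}$$

for the duality gaps, where $\gamma$ is a relative norm of the coupling matrix. The proof makes no use of the two resources that an implementation can spend. These are *depth*, the length of the chains, and *memory*, the retention of earlier points in the polytopes. How to generate the polytopes so as to get a good rate is posed as the main task in [1, §5]. Whether a sharper rate takes over in the tail is left open in a remark following the theorem.

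Later work shows that there is much to be gained. Zhu and Rockafellar [3] and Zhu [4] proved linear convergence for projected gradient algorithms made from the same ingredients. The method of Chambolle and Pock [5] needs only $O(\gamma)$ iterations per digit of accuracy for large $\gamma$, against the $O(\gamma^2)$ of (1.1). Zhang, Hong and Zhang [6] showed that order $\gamma$ is optimal for a broad class of proximal methods. Chen and Xu [7] have recently obtained local acceleration from best responses and convex combinations. We know of no result that locates finite-envelope methods between the orders $\gamma$ and $\gamma^2$.

The existence of these faster methods is what makes a lower bound difficult. One cannot rely on hiding information from the algorithm. An example has to make the saddle point subproblems themselves select poor directions, however many responses are computed and kept. To say anything about the tail, it must do so forever in one finite-dimensional problem.

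This paper settles both the constant and the order in (1.1). For the constant, we show that $\frac14$ can be replaced by $1$ (Theorem 2.1) and by no larger absolute constant (Theorem 4.1). With a window of at most $\sqrt\gamma$ past iterations and any depth, the worst-case number of iterations needed to reduce the gap by a fixed factor $\alpha$ is $(1+o(1))\gamma^2\ln(1/\alpha)$ as $\gamma\to\infty$.

The chief result, Theorem 5.5, concerns the order. It provides for each large $\gamma$ a single problem on which order $\gamma^2$ iterations per digit are required at all accuracies. The depth may be arbitrary and may vary, and the polytopes may draw in any way on the convex hulls of all the chains generated so far.

The nearest earlier lower bounds are those of Zhang and Sandholm [8] for the double oracle algorithm [9], which also solves games restricted to past responses. Their games are not strongly convex-concave, and that algorithm has no line search. The ladder of stages in §5 resembles their "bigger-number" game. The use of a fresh orthogonal direction at each stage is familiar from lower bounds for the Frank–Wolfe method [10], and the specification of an example by inner products is in the spirit of [11]. The additional devices needed here are a trap for the response chains and a restart that reproduces the initial state on a smaller scale.

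The scope of the results should be kept in view. They do not cover polytopes enriched with arbitrary outside points, for which no lower bound is possible, since the solution itself could be inserted. The problem in Theorem 5.5 is degenerate, its dimension grows with $\gamma$, and the absolute constant there is large and has not been optimized.

## 2. FINITE-ENVELOPE METHODS

We recall what is needed from [1]. Let $U$ and $V$ be nonempty convex polyhedra, and let

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru.$$

We deal only with the *fully quadratic* case, where $P$ and $Q$ are symmetric and positive definite. The primal problem is to minimize $f$ over $U$, and the dual is to maximize $g$ over $V$, where

$$f(u)=\max_{v\in V}L(u,v),\qquad g(v)=\min_{u\in U}L(u,v).$$

The extrema are attained at unique points $F(u)$ and $G(v)$, the *responses*. The function $f$ is strictly convex and continuously differentiable, with $\nabla f(u)=\nabla_uL(u,F(u))$, and the corresponding facts hold for $-g$ [1, Proposition 3.2]. The *coupling constant*, denoted by $\gamma_{PQR}$ in [1], is the spectral norm

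$$\gamma=\|Q^{-1/2}RP^{-1/2}\|.$$

A problem is *box-diagonal* if $P$ and $Q$ are diagonal and $U$ and $V$ are boxes.

**Finite-Envelope Algorithm** [1, §5]. *Given $\bar u_0^\nu\in U$ and $\bar v_0^\nu\in V$, iteration $\nu=0,1,\dots$ consists of four steps.*

Step 1. *Record the gap $\varepsilon^\nu=f(\bar u_0^\nu)-g(\bar v_0^\nu)$.*

Step 2. *For a depth $l_\nu\ge2$, generate $\bar u_k^\nu=G(\bar v_{k-1}^\nu)$ and $\bar v_k^\nu=F(\bar u_{k-1}^\nu)$, $k=1,\dots,l_\nu$. Choose polytopes $U^\nu\subset U$ and $V^\nu\subset V$ that contain, respectively, the points $\bar u_k^\nu$ and $\bar v_k^\nu$ for $0\le k\le l_\nu$.*

Step 3. *Find the saddle point $(\bar u^\nu,\bar v^\nu)$ of $L$ on $U^\nu\times V^\nu$.*

Step 4. *Let $\bar u_0^{\nu+1}$ minimize $f$ on $[\bar u_0^\nu,\bar u^\nu]$, and let $\bar v_0^{\nu+1}$ maximize $g$ on $[\bar v_0^\nu,\bar v^\nu]$.*

We omit the stopping test, and we let the depth vary although it is fixed in [1]. An implementation will be called *internal* if

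$$U^\nu\subset\operatorname{co}\{\bar u_k^\mu\mid\mu\le\nu,\ 0\le k\le l_\mu\},\qquad V^\nu\subset\operatorname{co}\{\bar v_k^\mu\mid\mu\le\nu,\ 0\le k\le l_\mu\}. \tag{2.1}$$

This admits every rule for keeping, discarding or aggregating old points, including old subproblem solutions. The primal and dual rules may differ. An implementation has *window* $m$ if $U^\nu$ and $V^\nu$ equal the convex hulls in (2.1) with $\mu$ restricted to $\mu\ge\nu-m$. Window $0$ gives the smallest polytopes that Step 2 allows.

We begin by improving (1.1). The argument is a tighter use of the inequalities in [1], of a kind usual for generalized conditional gradient methods (cf. [12]).

**Theorem 2.1.** *In the fully quadratic case, every implementation satisfies*

$$\varepsilon^{\nu+1}\le\Big(1-\frac1{1+\gamma^2}\Big)\varepsilon^\nu\quad\text{for all }\nu.$$

**Proof.** Put $u=\bar u_0^\nu$, $d=\bar u^\nu-u$ and $\bar L=L(\bar u^\nu,\bar v^\nu)$. Since $F(u)\in V^\nu$, the saddle point condition gives

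$$f(u)+\nabla f(u)\cdot d+\tfrac12d\cdot Pd=L(\bar u^\nu,F(u))\le\bar L.$$

By [1, (5.13) and (5.16)], for $0\le\lambda\le1$,

$$f(u+\lambda d)\le f(u)+\lambda\nabla f(u)\cdot d+\tfrac12\lambda^2(1+\gamma^2)\,d\cdot Pd.$$

With $\lambda=1/(1+\gamma^2)$ these yield $f(\bar u_0^{\nu+1})\le(1-\lambda)f(\bar u_0^\nu)+\lambda\bar L$. In the same way, $g(\bar v_0^{\nu+1})\ge(1-\lambda)g(\bar v_0^\nu)+\lambda\bar L$. Subtraction finishes the proof. □

## 3. SELF-DUAL PROBLEMS

Both of our examples have $U=V=Z$ and

$$L(u,v)=\tfrac12|u|^2-c\cdot u-\tfrac12|v|^2+c\cdot v+v\cdot Ku,\qquad K^T=-K. \tag{3.1}$$

Thus $P=Q=I$, $\gamma=\|K\|$ and $L(u,v)=-L(v,u)$. Write

$$S(z)=Kz+c,\qquad T(z)=z-S(z),$$

and let $B(z)$ be the euclidean projection of $S(z)$ on $Z$.

**Proposition 3.1.** *For a problem of the form (3.1), the following hold.*

(a) *One has $F=G=B$ and $g=-f$. For $z\in Z$ and $w=B(z)$,*

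$$f(z)=\tfrac12|z-w|^2+T(w)\cdot(z-w),\qquad T(w)\cdot(z-w)\ge0,\qquad\nabla f(z)=z-w+T(w). \tag{3.2}$$

(b) *Each nonempty polytope $W\subset Z$ contains exactly one point $b$, its* equilibrium, *such that*

$$T(b)\cdot(x-b)\ge0\quad\text{for all }x\in W. \tag{3.3}$$

*If $U',V'\subset W$ are polytopes that both contain $b$, then $(b,b)$ is the unique saddle point of $L$ on $U'\times V'$.*

**Proof.** Completing the square gives $F=B$, and antisymmetry gives $G=F$ and $g=-f$. We have $\nabla_uL(u,v)=u-S(v)$ and $L(w,w)=0$, whence the two equations in (3.2). Skew symmetry gives $T(w)\cdot(z-w)=(w-S(z))\cdot(z-w)$, which is nonnegative because $w$ is the projection of $S(z)$.

Saddle points on products of polytopes exist, and they are unique by strict convexity and concavity. If $(u,v)$ is the one on $W\times W$, so is $(v,u)$, and therefore $u=v$. Condition (3.3) is the first-order condition for $(b,b)$ in each argument. It persists on smaller sets containing $b$. □

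For cones it is convenient to use the bilinear forms

$$\omega(x,z)=x\cdot Kz,\qquad M(b,x)=b\cdot x+\omega(b,x).$$

**Proposition 3.2.** *Suppose that $c=0$ and $Z$ is a finitely generated cone. A point $w\in Z$ equals $B(z)$ if and only if*

$$\omega(w,z)=|w|^2,\quad\text{and}\quad\omega(x,z)\le x\cdot w\ \text{ for every generator }x. \tag{3.4}$$

*The mapping $B$ is positively homogeneous, and*

$$2f(z)=|z|^2+|B(z)|^2,\qquad\nabla f(z)\cdot x=z\cdot x+\omega(B(z),x). \tag{3.5}$$

*Condition (3.3) says that $M(b,x)\ge|b|^2$ for all $x\in W$.*

**Proof.** Condition (3.4) characterizes the projection of $Kz$ on a convex cone. The rest follows by substitution, using $T(b)\cdot x=M(b,x)$ and $M(b,b)=|b|^2$. □

## 4. THE BEST CONSTANT

The standard slow example for saddle point iterations is a rotation of the plane. There a line search toward the first response reduces the gap by exactly the factor in Theorem 2.1. The finite-envelope algorithm nevertheless solves the unconstrained rotation in one iteration, because the solution lies between the current point and its second response. We therefore attach four variables whose effect is to make Step 3 nearly ignore all responses after the first.

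**Theorem 4.1.** *Let $H>0$ and $0<\delta\le1$. For every sufficiently large $\gamma$ there are a box-diagonal problem, with $P=Q=I$, $U=V\subset\mathbb R^6$ and coupling constant $\gamma$, and a nonoptimal starting pair, such that*

$$\varepsilon^{\nu+1}\ge\Big(1-\frac{1+\delta}{1+\gamma^2}\Big)\varepsilon^\nu\quad\text{for }0\le\nu\le H\gamma^2 \tag{4.1}$$

*in every implementation with window $m\le\sqrt\gamma$, whatever its depths.*

**Proof.** Put $\rho=e^{-3H}$, and fix $\sigma$ so large that $2\sigma^2\rho\ge12$ and

$$(\varepsilon+1)^2\le(1+\delta)\,\varepsilon(\varepsilon-5)\quad\text{whenever }\varepsilon\ge2\sigma^2\rho. \tag{4.2}$$

Write $\gamma=2t^2$, and let $\theta$ be the factor in (4.1). For large $t$ we have $\theta^\nu\ge\rho$ when $\nu\le H\gamma^2$. Throughout the proof, the constants in $O(\cdot)$ and the threshold for $t$ depend only on $H$ and $\delta$.

*The problem.* Points are written $z=(\zeta,\xi,\pi)$, and

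$$Z=[-2\sigma,2\sigma]^2\times[0,1]\times[0,t]^3.$$

Let $J$ be rotation of the plane through a right angle, and put $\psi(z)=t^2(\pi_1+\pi_2+\pi_3)$. With indices modulo 3, define

$$S_\zeta(z)=\gamma J\zeta,\qquad S_\xi(z)=2-\psi(z),\qquad S_{\pi_i}(z)=-t^2(1-\xi)+2t(\pi_{i-1}-\pi_{i+1})+t\,\mathbf 1_{i=1}.$$

The linear part is skew. It splits into three planar blocks with norms $2t^2$, $\sqrt3t^2$ and $2\sqrt3t$, so its norm is $\gamma$ for $t\ge2$.

The objective separates as $f=f_1(\zeta)+f_2(\xi,\pi)$. Both terms are convex, and both are nonnegative on $Z$ by (3.2). Moreover,

$$f_1(\zeta)=\tfrac12(1+\gamma^2)|\zeta|^2\quad\text{when }\gamma|\zeta|\le2\sigma. \tag{4.3}$$

Start both sequences at $z^0=(\zeta^0,0,0)$, where $(1+\gamma^2)|\zeta^0|^2=2\sigma^2$. Then $f(z^0)=\sigma^2+\frac32<2\sigma^2$. By convexity of $f_1$, every $z\in Z$ with $f(z)\le f(z^0)$ has $\gamma|\zeta|<2\sigma$.

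By Proposition 3.1 the primal and dual sequences coincide. Denote the current point by $z^\mu$, its response by $w^\mu$, the subproblem solution by $b^\mu$, and the step length by $\lambda^\mu$. Thus $z^{\mu+1}=z^\mu+\lambda^\mu(b^\mu-z^\mu)$ and $\varepsilon^\mu=2f(z^\mu)$. We prove by induction that

$$|b^\mu-w^\mu|\le1,\qquad\psi(b^\mu)\le1+\rho,\qquad\lambda^\mu\le1-\theta,\qquad\varepsilon^{\mu+1}\ge\theta\varepsilon^\mu. \tag{4.4}$$

Assume (4.4) for all $\mu<\nu$, where $\nu\le H\gamma^2$, and drop the iteration superscript $\nu$. Note that $\varepsilon\ge2\sigma^2\rho$.

*The responses.* The point $z$ is a convex combination of $z^0$ and the earlier $b^\mu$, with weight at least $\rho$ on $z^0$. Hence $1-\xi\ge\rho$ and $\psi(z)\le(1-\rho)(1+\rho)\le1$. It follows that

$$S_{\pi_i}(z)=-t^2(1-\xi)\big(1+O(1/t)\big)<0, \tag{4.5}$$

and therefore

$$w=(\gamma J\zeta,1,0),\qquad T(w)=\big(w_\zeta-\gamma Jw_\zeta,\,-1,\,(-t,0,0)\big).$$

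In particular $|w-z|=O(1)$ and $|T(w)|=O(t^2)$. Formula (3.2) gives $f_2(\xi,\pi)\le2$, so

$$|w_\zeta-\zeta|^2=2f_1(\zeta)\ge\varepsilon-4\ge8,\qquad|w_\zeta|\ge2. \tag{4.6}$$

Under repeated application of $B$ to $w$, the coordinates $(\xi;\pi)$ run through

$$(1;0,0,0)\to(1;t,0,0)\to(0;t,t,0)\to(0;0,t,0)\to(0;0,0,t)\to(0;t,0,0)\to(0;0,t,0)\to\cdots.$$

Thus every response after the first, which we call a *deep* response, has $\psi\ge t^3$. All of this applies equally to the earlier iterations.

*The subproblem.* Condition (3.3) with $x=z$ and skew symmetry give $(S(z)-b)\cdot(b-z)\ge0$. In this inequality substitute

$$S(z)-b=(w-b)+\big(0,\,1-\psi(z),\,S_\pi(z)\big).$$

Using $b_\xi\le1$, $\psi(z)\le1$ and (4.5), and dividing by $1-\xi$, we obtain

$$\big(1+O(1/t)\big)\psi(b)\le1+O(1/t)+\frac{(w-b)\cdot(b-z)}{1-\xi}. \tag{4.7}$$

The last numerator is at most $\frac14|w-z|^2$, so $\psi(b)=O(1)$. Express $b$ as a convex combination of the points $x$ in the window. The deep responses then have total weight $O(t^{-3})$. For each of them $T(w)\cdot(w-x)=O(t^2)$, by the formula for $T(w)$ and the bounds defining $Z$.

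The other points in the window are the $z^\mu$ and $w^\mu$. Since $m=O(t)$, the induction hypothesis gives $|z-z^\mu|=O(t^{-3})$. The inequality in (3.2) then yields $T(w)\cdot(w-z^\mu)\le O(1/t)$.

For $w^\mu$, put $D=\zeta-\zeta^\mu$. Then $w-w^\mu=(\gamma JD,0,0)$ has length $O(1/t)$, and

$$T(w)\cdot(w-w^\mu)=\gamma\,w_\zeta\cdot JD-\gamma^2\,w_\zeta\cdot D.$$

The first term is $O(1/t)$. The vector $D$ is a nonnegative combination of the vectors $b^k_\zeta-\zeta^k$, $\mu\le k<\nu$, each of which lies within $1+O(1/t)$ of $w_\zeta$. Because $|w_\zeta|\ge2$, we get $w_\zeta\cdot D\ge0$. Thus $T(w)\cdot(w-w^\mu)\le O(1/t)$ as well.

Now average over the window. Use (3.3) with $x=w$, together with the identity $(T(w)-T(b))\cdot(w-b)=|w-b|^2$, to conclude that

$$|w-b|^2\le T(w)\cdot(w-b)\le O(1/t). \tag{4.8}$$

Returning to (4.7), we find $\psi(b)\le1+O(t^{-1/2})$. This proves the first two assertions of (4.4).

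*The line search.* Let $d=b-z$ and $\varphi(s)=f(z+sd)$. From (3.2) and (4.8),

$$-\varphi'(0)=|w-z|^2+T(w)\cdot(z-w)+(w-z)\cdot(b-w)+T(w)\cdot(w-b)\le\varepsilon+1.$$

From (4.6) and (4.8), $|d_\zeta|^2\ge\varepsilon-5$. Formula (4.3) is valid for $0\le s\le\lambda$, since $f$ does not increase on that interval. As $f_2$ is convex, we have there

$$\varphi'(s)\ge-(\varepsilon+1)+\kappa s,\qquad\kappa=(1+\gamma^2)(\varepsilon-5).$$

Consequently $\lambda\le(\varepsilon+1)/\kappa$, and

$$\varepsilon-\varepsilon^{\nu+1}=2[\varphi(0)-\varphi(\lambda)]\le(\varepsilon+1)^2/\kappa.$$

By (4.2) these bounds give the last two assertions of (4.4). □

**Corollary 4.2.** *Fix $\alpha\in(0,1)$. For implementations with window $m\le\sqrt\gamma$ and arbitrary depths, the worst-case number of iterations needed to reach $\varepsilon^\nu\le\alpha\varepsilon^0$, over fully quadratic problems with coupling constant $\gamma$ and their starting pairs, is*

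$$(1+o(1))\,\gamma^2\ln(1/\alpha)\quad\text{as }\gamma\to\infty.$$

**Proof.** Theorem 2.1 gives the upper bound $\lceil(1+\gamma^2)\ln(1/\alpha)\rceil$. For the lower bound, apply Theorem 4.1 with $H=\ln(1/\alpha)$ and $\delta$ arbitrarily small. □

## 5. UNLIMITED MEMORY AND THE TAIL

The preceding proof depends on the window being short, and it covers only finitely many iterations. A different construction removes both restrictions.

The example has $N$ stages. At stage $j$ the response to the current point is a vector $w_j$, and all further responses circulate around a triangle. The subproblem solution lies in that triangle, and the line search advances the current point by one stage. After the last stage the algorithm arrives at a small multiple of its starting point. What it has stored by then is too far from the origin to influence the next pass.

Fix $N\ge2$, and set $h=1/(2N+2)$ and $\eta=1/500$. In $\mathbb R^{4N+2}$ choose vectors $e_*$, $y_0,\dots,y_N$, $e_0,\dots,e_{N-1}$ and planes $\Pi_0,\dots,\Pi_{N-1}$, all mutually orthogonal, with

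$$|e_*|^2=1,\qquad|y_j|^2=h,\qquad|e_0|^2=\tfrac1{16},\qquad|e_j|^2=\tfrac12\ \ (j\ge1).$$

Let $s_j^1,s_j^2,s_j^3\in\Pi_j$ have the orthonormal coordinates

$$s^1=(0.3,\,0),\qquad s^2=(0.2,\,0.1),\qquad s^3=(0.1,\,0).$$

Superscripts $i$ are read modulo 3. Put $o_j=y_j+\dots+y_N$ and $r_j=|o_j|^2$, so that $r_j\le\frac12$ and $r_j-r_{j+1}=h\le\frac16$. Define

$$w_j=e_*+o_j,\qquad n_j=2e_*+\tfrac14o_j,\qquad a_j^i=n_j+e_j+s_j^i.$$

Take $c=0$, and let $Z$ be the cone generated by the $w_j$ for $1\le j\le N$ and the $a_j^i$ for $0\le j<N$. Write $\Delta_j=\operatorname{co}\{a_j^1,a_j^2,a_j^3\}$.

With $r=r_{\max\{j,k\}}$ and $\beta_j=|n_j+e_j|^2$, the inner products are

$$\begin{gathered}w_j\cdot w_k=1+r,\qquad a_j^i\cdot w_k=2+\tfrac14r,\\ a_j^i\cdot a_k^{i'}=4+\tfrac1{16}r\ \ (j\ne k),\qquad a_j^i\cdot a_j^{i'}=\beta_j+s^i\cdot s^{i'}.\end{gathered} \tag{5.1}$$

In particular, $4\le\beta_j\le|b|^2<\frac{37}8$ for all $b\in\Delta_j$.

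We prescribe the skew form $\omega$ on the generators by the following rules. The number $\chi\in[0,2]$ will be fixed shortly.

- (R1) $\omega(w_j,w_k)=0$.
- (R2) $\omega(a_j^i,a_k^{i'})=1$ for $j>k$.
- (R3) $\omega(a_j^{i+1},a_j^i)=|a_j^{i+1}|^2$.
- (R4) $\omega(a_j^i,w_k)=3-r_j$ for $k\le j$, except that $\omega(a_j^1,w_j)=|a_j^1|^2$.
- (R5) $\omega(w_k,a_j^i)=1+r_k$ for $k>j$, except that $\omega(w_N,a_0^1)=-\eta|a_0^1|^2$ and $\omega(w_N,a_0^2)=\omega(w_N,a_0^3)=\chi$.

The first point to establish is that $N$ stages cost only order $\sqrt N$ in the coupling constant.

**Proposition 5.1.** *There is a skew matrix $K$ realizing (R1)–(R5) with $\|K\|\le C_0\sqrt N$, where $C_0$ is an absolute constant.*

**Proof.** Write $x\wedge y=xy^T-yx^T$. Let $E_j=e_j/|e_j|^2$, with $E_N=0$. The functional defined by $E_j$ equals 1 on $\Delta_j$ and vanishes on the other generators. Put

$$K_0=\sum_{j=0}^{N-1}E_j\wedge\ell_j,\qquad\ell_j=4h^{-1}y_j-e_*-o_j.$$

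With $r$ as in (5.1),

$$\ell_j\cdot w_k=4\cdot\mathbf 1_{k\le j}-1-r,\qquad\ell_j\cdot a_k^i=\mathbf 1_{k\le j}-2-\tfrac14r.$$

Hence $K_0$ realizes (R1), (R2) and the general formulas in (R4) and (R5). Its form vanishes on each $\Delta_j\times\Delta_j$.

The three vectors $e_j+s_j^i$ are a basis of $H_j=\mathbb Re_j\oplus\Pi_j$. Let $\hat a_j^i\in H_j$ be the dual basis. Its lengths are bounded by an absolute constant, as there are only two configurations up to isometry. Also let

$$\hat w_k=h^{-1}(y_k-y_{k-1})-\tfrac14E_k,\qquad1\le k\le N.$$

Each hatted vector has inner product 1 with the generator it is named for, and 0 with every other generator. The remaining prescriptions are therefore met by

$$K=K_0+\sum_{j,i}|a_j^{i+1}|^2\,\hat a_j^{i+1}\wedge\hat a_j^i+\sum_{k=1}^Nd_k\wedge\hat w_k,$$

where

$$\begin{aligned}d_k&=(|a_k^1|^2-3+r_k)\,\hat a_k^1\in H_k\qquad(k<N),\\ d_N&=(1+r_N+\eta|a_0^1|^2)\,\hat a_0^1+(1+r_N-\chi)(\hat a_0^2+\hat a_0^3)\in H_0.\end{aligned}$$

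The middle sum in $K$ is block diagonal with bounded blocks. Each of the families $\{E_j\}$ and $\{d_k\}$ is orthogonal with bounded lengths. For an orthogonal family $\{x_k\}$ and arbitrary vectors $x_k'$,

$$\Big\|\sum_kx_k\wedge x_k'\Big\|\le2\max_k|x_k|\Big(\sum_k|x_k'|^2\Big)^{1/2}.$$

If $\{x_k'\}$ is orthogonal too, the bound improves to $2\max_k|x_k||x_k'|$. Apply the first bound to the terms involving $e_*+o_j$ and $\frac14E_k$. Apply the second to the three sums involving $h^{-1}y_j$, $h^{-1}y_k$ and $h^{-1}y_{k-1}$, which are vectors of length $\sqrt{2N+2}$. Every contribution is $O(\sqrt N)$. □

Let $\bar a_j$ be the equilibrium of $\Delta_j$. It is determined by (5.1) and (R3), so it does not depend on $\chi$.

**Proposition 5.2.** *For all $j$,*

$$|\omega(a_j^i,\bar a_j)|\le1\ \ (i=1,2,3),\qquad\bar a_j\cdot(a_j^i-\bar a_j)>0\ \ (i=1,2). \tag{5.2}$$

*Furthermore, $\omega(w_N,\bar a_0)=1+r_N$ for a value $\chi\in(0,1.9)$.*

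**Proof.** Write $\bar a_j=\sum_i\tau_ia_j^i$ as a convex combination, and let $\bar s=\sum_i\tau_is^i$. The equilibrium condition gives

$$\omega(a_j^i,\bar a_j)\le\bar a_j\cdot(a_j^i-\bar a_j)=\bar s\cdot(s^i-\bar s)\le\tfrac14|s^i|^2<0.03.$$

On the other hand, by (R3),

$$\omega(a_j^i,\bar a_j)=\tau_{i-1}|a_j^i|^2-\tau_{i+1}|a_j^{i+1}|^2\ge\beta_j(\tau_{i-1}-\tau_{i+1})-0.09.$$

The three differences $\tau_{i-1}-\tau_{i+1}$ are therefore at most $0.03$. Their sum is zero, so each is at least $-0.06$. This proves the first part of (5.2). It also shows that $|3\tau_i-1|\le0.09$, so $0.3<\tau_i<0.37$.

Put $\tau=\tau_1-\tau_3$. Then $|\tau|\le0.06$ and $10\bar s=(2+\tau,\tau_2)$. For $i=1,2$ the values of $100\,\bar s\cdot(s^i-\bar s)$ are

$$(2+\tau)(1-\tau)-\tau_2^2>0,\qquad\tau_2(1-\tau_2)-\tau(2+\tau)>0.21-0.13>0.$$

Finally, with $j=0$, the required value of $\chi$ is positive and satisfies

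$$\chi=\frac{1+h+\tau_1\eta|a_0^1|^2}{1-\tau_1}<\frac{1.18}{0.63}<1.9.\qquad\square$$

We fix this value of $\chi$. The problem is now completely specified. The subproblem solutions will turn out to be multiples of points in the sets

$$\Sigma_j=\{a_j^1,a_j^2,\bar a_j\}.$$

**Proposition 5.3.** *Let $0\le j<N$ and $b\in\Delta_j$.*

(a) *$M(b,x)\ge|b|^2$ if $x\in\Delta_k$ with $k<j$, or if $x=w_k$ with $1\le k\le j$.*

(b) *$M(b,x)\ge0.1$ for every generator $x$ outside $\Delta_j$.*

(c) *If $b\in\Sigma_j$, then $M(b,x)\ge0.01\ge\eta|b|^2$ for every generator $x$.*

*Moreover, the responses to the generators are*

$$B(w_j)=a_j^1\ \ (1\le j<N),\qquad B(w_N)=\eta a_0^1,\qquad B(a_j^i)=a_j^{i+1}. \tag{5.3}$$

**Proof.** In the first case of (a), $M(b,x)\ge4+1$. In the second,

$$M(b,x)\ge2+\tfrac14r_j+3-r_j\ge\tfrac{37}8.$$

The generators that remain for (b) have index $k>j$. For them, $M(b,a_k^i)\ge4-1$ and $M(b,w_k)\ge2-1.9$.

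For (c) we need only consider the vertices of $\Delta_j$. The case $b=\bar a_j$ follows from the definition of equilibrium. By (R3),

$$M(a_j^i,a_j^{i-1})\ge|a_j^i|^2=M(a_j^i,a_j^i),\qquad M(a_j^i,a_j^{i+1})=s^i\cdot s^{i+1}-|s^{i+1}|^2. \tag{5.4}$$

The last quantity equals $0.01$ for $i=1$ and for $i=2$. This proves (c).

We check (5.3) by (3.4). The required equalities are built into (R3)–(R5). For $j<N$ and a generator $x\ne a_j^1$, either $\omega(x,w_j)\le0$, or $x$ is a vertex of a triangle and $\omega(x,w_j)\le3<x\cdot a_j^1$. For a generator $x\ne a_0^1$ we have $\omega(x,w_N)\le0$. Since all inner products of generators are positive, the first two formulas follow.

For the third, $\omega(x,a_j^i)\le0$ when $x$ is $a_j^i$ or $a_j^{i-1}$. For a generator outside $\Delta_j$, part (b) gives $\omega(x,a_j^i)<x\cdot a_j^i=x\cdot a_j^{i+1}$. □

We turn to the line searches. For $1\le j\le N$, say that $z$ is *at stage $j$* if it meets three conditions:

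- it is a convex combination of $\bar a_0$ and points $b_k\in\Delta_k$, $1\le k<j$, with weight at most $\frac14$ on each $b_k$;
- $|z-n_j|^2\le\frac16$;
- $B(z)=w_j$.

For any convex combination $z$ of $\bar a_0$ and such points $b_k$, rules (R2) and (R5) and the choice of $\chi$ give

$$\omega(w_k,z)=1+r_k=w_k\cdot w_j,\qquad\omega(a_k^i,z)=1<a_k^i\cdot w_j\qquad(k\ge j). \tag{5.5}$$

To prove $B(z)=w_j$, it is thus enough to check the inequality in (3.4) for generators of index below $j$.

**Proposition 5.4.**

(a) *The point $\bar a_0$ is at stage 1.*

(b) *If $z$ is at stage $j<N$ and $b\in\Delta_j$, the minimizer of $f$ on $[z,b]$ is at stage $j+1$.*

(c) *If $z$ is at stage $N$ and $b\in\Sigma_0$, the minimizer of $f$ on $[z,\eta b]$ is $\eta b$.*

(d) *For $i=1,2$, the minimizer of $f$ on $[a_0^i,\bar a_0]$ is $\bar a_0$.*

**Proof.** (a) By (5.2), $\omega(a_0^i,\bar a_0)\le1<a_0^i\cdot w_1$. Also,

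$$|\bar a_0-n_1|^2\le\tfrac h{16}+\tfrac1{16}+0.09<\tfrac16.$$

(b) Put $z_\lambda=(1-\lambda)z+\lambda b$. We first show that

$$B(z_\lambda)=w_{j+1}\quad\text{for }\tfrac h4\le\lambda\le\tfrac14. \tag{5.6}$$

There are three kinds of generators to check. Using (5.5), the inequalities (3.4) for $B(z)=w_j$, and (R2)–(R4), we get

$$\begin{aligned}\omega(a_j^i,z_\lambda)&\le(1-\lambda)+\tfrac{37}8\lambda<2,\\ \omega(w_k,z_\lambda)&\le(1-\lambda)(1+r_j)-\lambda(3-r_j)=1+r_j-4\lambda\le1+r_{j+1}&&(k\le j),\\ \omega(a_k^i,z_\lambda)&\le(1-\lambda)(2+\tfrac14r_j)-\lambda\le2+\tfrac14r_j-3\lambda\le2+\tfrac14r_{j+1}&&(k<j).\end{aligned}$$

In view of (5.1), this proves (5.6).

Now, for every $\lambda\in[0,1]$,

$$f(z_\lambda)\ge L(z_\lambda,w_{j+1})=\tfrac12|z_\lambda|^2+\tfrac12|w_{j+1}|^2, \tag{5.7}$$

with equality in the range (5.6). The vectors $n_j$, $z-n_j$ and $b-n_j$ are mutually orthogonal. With $X=|z-n_j|^2$ and $Y=|b-n_j|^2$, the right side of (5.7) is therefore least at

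$$\lambda^*=X/(X+Y).$$

Here $X\le\frac16$ and $\frac12\le Y\le0.59$, so $X\le\lambda^*\le\frac14$. The coefficients of $e_0,\dots,e_{j-1}$ in $z$ add up to 1. The Cauchy–Schwarz inequality then gives

$$X\ge\Big(\sum_{k<j}|e_k|^{-2}\Big)^{-1}=\frac1{2j+14}\ge\frac h4.$$

Thus $\lambda^*$ lies in the range (5.6), and it minimizes $f(z_\lambda)$ as well. The condition on the weights is preserved. Finally,

$$|z_{\lambda^*}-n_{j+1}|^2=\frac{XY}{X+Y}+\frac h{16}\le\frac17+\frac1{96}<\frac16.$$

(c) By convexity and homogeneity, it suffices to show that $\nabla f(b)\cdot(z-\eta b)\ge0$. From (3.5),

$$\nabla f(b)\cdot b=|b|^2+|B(b)|^2<10,\qquad\nabla f(b)\cdot z\ge4+\omega(B(b),z).$$

If $b$ is $a_0^1$ or $a_0^2$, then $B(b)$ is a vertex of $\Delta_0$, and $\omega(B(b),z)\ge-1$ by (R2) and (5.2). If $b=\bar a_0$, then $B(b)=w_1$. In that case (R4), (R5) and the bound on the weight of $b_1$ give

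$$\omega(w_1,z)\ge-\tfrac14\cdot\tfrac{37}8-\tfrac34\cdot3>-\tfrac72.$$

In either case $\nabla f(b)\cdot z>\frac12>10\eta$.

(d) Since $N\ge2$, the function $\omega(w_1,\cdot)$ is constant on $\Delta_0$. By (3.5) and (5.2),

$$\nabla f(\bar a_0)\cdot(a_0^i-\bar a_0)=\bar a_0\cdot(a_0^i-\bar a_0)>0.\qquad\square$$

We can now prove the main result.

**Theorem 5.5.** *There are absolute constants $C$ and $\gamma_0$ with the following property. For every $\gamma\ge\gamma_0$ there are a fully quadratic problem, with $P=Q=I$, coupling constant $\gamma$ and dimension $O(\gamma^2)$, and a nonoptimal starting pair, such that every internal implementation, with any depths $l_\nu\ge2$, satisfies*

$$\varepsilon^\nu\ge\tfrac23\,e^{-C\nu/\gamma^2}\,\varepsilon^0\quad\text{for all }\nu\ge0. \tag{5.8}$$

**Remark.** The problem depends neither on the implementation nor on the accuracy sought. Together with Theorem 2.1, the bound gives on this problem

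$$1-\frac C{\gamma^2}\le\liminf_{\nu\to\infty}(\varepsilon^\nu)^{1/\nu}\le\limsup_{\nu\to\infty}(\varepsilon^\nu)^{1/\nu}\le1-\frac1{1+\gamma^2}.$$

In particular, keeping every point guarantees neither finite termination nor superlinear convergence. □

**Proof.** Take the problem just constructed, and start both sequences at $\bar a_0$. Let $\Gamma$ be the convex hull of the generators, and let $\Gamma^+=\bigcup_{k\ge1}\eta^{-k}\Gamma$. By Proposition 5.3(c),

$$M(b,x)\ge|b|^2\quad\text{for all }b\in\Sigma_j\text{ and }x\in\Gamma^+. \tag{5.9}$$

Suppose that both current points equal $\bar a_0$ and that all points of earlier chains lie in $\Delta_0\cup\Gamma^+$. This is true at the start. We show that after $N$ or $N+1$ iterations the same situation recurs, multiplied by $\eta$.

Consider an iteration whose current point $z$ is at stage $j<N$. By (5.3), both chains are initial parts of

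$$z,\ w_j,\ a_j^1,\ a_j^2,\ a_j^3,\ a_j^1,\ \dots.$$

Let $b$ be $a_j^1$ if the depth is 2, $a_j^2$ if it is 3, and $\bar a_j$ if it is at least 4. Step 2 forces $b\in U^\nu\cap V^\nu$.

We claim that $M(b,x)\ge|b|^2$ for every point $x$ of every chain so far. For the vertices of $\Delta_j$ in the current chain, this follows from (5.4) or from the definition of $\bar a_j$. Every other such point lies either in $\Gamma^+$ or in the convex hull of $\Delta_0,\dots,\Delta_{j-1}$ and $w_1,\dots,w_j$. These cases are covered by (5.9) and Proposition 5.3(a).

Hence $b$ is the equilibrium of the convex hull in (2.1). By Proposition 3.1(b), Step 3 returns $(b,b)$, however the two polytopes were chosen. By Proposition 5.4(b), both line searches lead to the same point at stage $j+1$.

At stage $N$ the chain is $z,w_N,\eta a_0^1,\eta a_0^2,\dots$. All chain points outside $\eta\Delta_0$ lie in $\Gamma\cup\Gamma^+=\eta\Gamma^+$. The same argument, with (5.9) scaled by $\eta$, shows that Step 3 returns $(\eta b,\eta b)$, where $b\in\Sigma_0$ is determined by the depth as before. By Proposition 5.4(c), the next current point is $\eta b$.

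If $b\ne\bar a_0$, one more iteration is needed. Its chain stays in $\eta\Delta_0$ and includes all three vertices. By (5.9), Step 3 returns $(\eta\bar a_0,\eta\bar a_0)$, and by Proposition 5.4(d) the line searches end there.

In either case the current point becomes $\eta\bar a_0$, and all points of earlier chains lie in $\eta(\Delta_0\cup\Gamma^+)$. By homogeneity the pattern repeats indefinitely.

It follows that the current point $z$ of iteration $\nu$ lies in $\eta^k\operatorname{co}\bigcup_j\Delta_j$ for some $k\le\lfloor\nu/N\rfloor$. Then $e_*\cdot z=2\eta^k$, so (3.5) gives $\varepsilon^\nu\ge4\eta^{2k}$. Since $0<\varepsilon^0=|\bar a_0|^2+|w_1|^2<6$, we obtain

$$\varepsilon^\nu\ge\tfrac23\,\eta^{2\lfloor\nu/N\rfloor}\varepsilon^0\ge\tfrac23\,e^{-13\nu/N}\varepsilon^0.$$

Given $\gamma\ge\gamma_0:=\sqrt2\,C_0$, choose $N=\lfloor\gamma^2/C_0^2\rfloor$. Then $N\ge2$, $N\ge\gamma^2/(2C_0^2)$, and $\|K\|\le\gamma$ by Proposition 5.1. To make the coupling constant exactly $\gamma$, append two unconstrained coordinates on which $K$ acts as $\gamma J$, and start them at zero, where they remain. Then (5.8) holds with $C=26C_0^2$. □

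## 6. VARIANTS AND EXTENSIONS

The example of §5 also withstands several modifications of the algorithm. One proposal in [1, §6] is to obtain the primal and dual directions from two separate saddle point subproblems. If all four polytopes satisfy the requirement of Step 2 and the inclusions (2.1), Proposition 3.1(b) shows that both subproblems have the solution $(b,b)$ found above. Theorem 5.5 is then unchanged.

Another possibility, taken from the double oracle algorithm, is to enlarge the hulls in (2.1) by the responses $G(\bar v^\mu)$ and $F(\bar u^\mu)$ to earlier subproblem solutions. Up to scale, the response to $a_j^1$ or $a_j^2$ lies in $\Delta_j$, and the proof allows all of $\Delta_j$ in later iterations. The response to $\bar a_j$ is $w_{j+1}$, by (3.4), (5.2), (5.5), (R2) and (R4), and the next iteration generates that point anyway. The theorem therefore holds for this variant too.

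Averaging the output does not help either. Any point in the convex hull of the chains up to iteration $\nu$ has inner product at least $\eta^{\lfloor\nu/N\rfloor+1}$ with $e_*$. By (3.5), any pair of such points has a gap of at least $\eta^{2\lfloor\nu/N\rfloor+2}$.

Other changes fall outside the argument. These include replacing the line searches by searches over polytopes, and placing the algorithm inside a proximal point iteration, both of which are suggested in [1, §6]. Two questions about the basic algorithm also remain. We have not found the best constant in the presence of unlimited memory. Nor have we determined the tail rate under a nondegeneracy assumption. In our example the gradients vanish at the solution, so the critical faces in the sense of [1] are the whole feasible sets.

**Concluding remark.** The order $\gamma^2$ in Rockafellar's estimate is the true worst-case order of the algorithm. Longer response chains and larger stores of past responses leave it unchanged. To reach order $\gamma$, a method must evaluate responses at other points or change the way it updates its iterates.
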